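\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\mumin}{\mu_{\min}}
\newcommand{\hh}{\mathfrak h}
\newcommand{\wtO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Hitting and Commute Times Determine the Transient\\ of Asynchronous Fixed-Point Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

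\begin{abstract}
We determine how long an asynchronous fixed-point iteration takes to forget its initialization when a single trajectory selects the coordinates to update. The backups are arbitrary sup-norm $\gamma$-contractions, and the behavior policy may depend on the history. Let $H=(1-\gamma)^{-1}$, let $\mumin$ be the smallest stationary probability and $\hh$ the largest hitting time, and let $D$ be the largest commute time across an edge of the dependency graph. For every chain and every such graph, the worst-case forgetting time at step size $\eta$ is
\[
 \widetilde\Theta\left(\frac{H}{\eta\mumin}+HD+\hh\right).
\]
When $\eta\le1/H$, a backup may also read the sampled successor state at no further cost. Every contractive one-step backup therefore pays the hitting time only once. For zero-sum Markov games under adaptive play, this gives sample complexity $\wtO(H^4/(\mumin\varepsilon^2)+\hh)$ for minimax Q-learning and $\wtO(H^3/(\mumin\varepsilon^2)+\hh)$ with variance reduction. The proof rests on two results about Markov chains. A trajectory meets every moving target at nearly the minimum stationary rate, even a target that knows the future, after a delay governed by the target's length in the commute metric. Moreover, one sampled transition has mean commute length $\wtO(1/\mumin)$, up to a telescoping potential. Neither result requires reversibility or mixing.
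\end{abstract}

\section{Introduction}
Many learning algorithms solve a fixed-point equation by following a trajectory and revising the coordinate it currently occupies. The classical analysis divides time into rounds in which every coordinate is updated and obtains one contraction per round \citep{bertsekas1983,tsitsiklis1994}. About $H=(1-\gamma)^{-1}$ rounds are needed, so the time to cover the state space is multiplied by $H$. The same product appears in the transient $Ht_{\mathrm{mix}}/\mumin$ of sharp bounds for Q-learning \citep{li2022,li2024}.

\citet{pengq} recently showed that this product can be avoided. With a fixed behavior policy, a constant step, and zero initialization, Q-learning needs only
\[
 \wtO\left(\frac{H^4}{\mumin\varepsilon^2}+\hh\right)
\]
transitions. That proof reduces the initialization error to a linear recursion under one optimal policy. The reduction is unavailable for a game, for a general nonlinear backup, and for Q-learning started above its fixed point. It does not tell us which iterations have an additive hitting time, or what determines the transient of the others.

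We answer both questions. Suppose a backup reads the neighbors of the current coordinate in a fixed graph, and let $D$ be the largest commute time across an edge. We show that the time to halve the initialization error, in the worst case over such backups, is
\begin{equation}\label{eq:Tstar}
 T_\star=\frac{H}{\eta\mumin}+HD+\hh
\end{equation}
up to logarithmic factors. The upper and lower bounds hold on each instance. For $\eta\le1/H$, the same formula holds if the backup also reads the sampled successor state, which can be as distant as any other state in commute time. One-step reinforcement learning backups thus have $D=0$. They need not be linear, monotone, or constant in time.

The difficulty is a dependence on the future. Trace an error backward in time through the updates. For a nonlinear backup, the coordinate it came from depends on the current iterate, and hence on the whole part of the trajectory that the trace has yet to cross. The trace is a clairvoyant target trying to avoid the trajectory. Theorem~\ref{thm:moving} bounds what any such target can achieve in terms of its length in the commute metric. Proposition~\ref{prop:foster} shows that following sampled transitions produces a short path in that metric.

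As applications, we obtain an error bound for general asynchronous stochastic approximation and two guarantees for zero-sum Markov games (Table~\ref{tab}). The first game guarantee concerns one uninterrupted recursion with decreasing steps and any initialization in $[0,H]^d$. Its one-player case answers the two upper-bound questions in the discussion of \citet{pengq}. The second attains the cubic statistical rate with linear memory.

\subsection{Related work}
Finite-time bounds for general asynchronous contractions were obtained by \citet{qu2020}, with the mixing time multiplying the statistical term. \citet{evendar2003} use cover times. \citet{nanda2025} and \citet{singh2026} treat time-varying exploration in Q-learning. Minimax Q-learning is due to \citet{littman1994}, and \citet{zhang2020} obtain the cubic rate for games with a model-based method and a generative model. Our variance-reduced recursion is that of \citet{wainwright2019} and \citet{li2022}, with a general value operator and a different stopping rule. Observable time-uniform error bounds for Q-learning are also constructed by \citet{bonnerjee2026}.

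\citet{oliveira2012} and \citet{sousi2014} study hitting times of moving targets whose motion is fixed in advance. Our targets may be chosen after the trajectory. Chaining in the commute metric is familiar from blanket times of reversible chains \citep{ding2012}, and \citet{curien2020} use renormalization for a related problem about shortest crossings of random trees. Charging a comparator for its path length is standard in online learning \citep{zinkevich2003}. Proposition~\ref{prop:foster} is a pointwise counterpart of Foster's theorem, which concerns the stationary average of commute times over transitions; see \citet{tetali1994}.

\subsection{Relation to the analyses of TD learning and Q-learning}
Additive hitting-time bounds were introduced for affine prediction by \citet{pengtd}. They were subsequently used for Q-learning \citep{pengq} and categorical TD learning \citep{kaya2026}. We borrow three ideas from the first two papers: representing the initialization error by a backward particle, cancelling its successive costs with a potential, and controlling Bellman noise by a deterministic envelope built from a quadratic function of $Q^*$.

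In those papers, the particle and the reversed trajectory form a Markov chain, and the expected lifetime solves a linear system. Here the particle sees the future of the reversed trajectory, and an adaptive behavior has no stationary reversal. We replace the linear system by an inequality that holds for all particle paths at once.

\begin{table}[t]
\centering\small
\caption{Transitions sufficient for sup-norm accuracy $\varepsilon\le1$, ignoring logarithms. The first four rows assume a fixed behavior policy. The last three allow history-dependent behavior.}
\label{tab}
\begin{tabular}{@{}ll@{}}
\toprule
Method & Transition count\\
\midrule
General bound, applied to Q-learning \citep{qu2020} & $H^5t_{\mathrm{mix}}/(\mumin^2\varepsilon^2)$\\
Q-learning \citep{li2024} & $H^4/(\mumin\varepsilon^2)+Ht_{\mathrm{mix}}/\mumin$\\
Variance-reduced Q-learning \citep{li2022} & $H^3/(\mumin\varepsilon^2)+Ht_{\mathrm{mix}}/\mumin$\\
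Q-learning from zero \citep{pengq} & $H^4/(\mumin\varepsilon^2)+\hh$\\
\midrule
Any contraction, noise bound $\sigma\ge1$ (Theorem~\ref{thm:sa}) & $\sigma^2H^3/(\mumin\varepsilon^2)+HD+\hh$\\
Minimax Q-learning (Theorem~\ref{thm:game}) & $H^4/(\mumin\varepsilon^2)+\hh$\\
Variance-reduced minimax Q-learning (Theorem~\ref{thm:vr}) & $H^3/(\mumin\varepsilon^2)+\hh$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
The model is in Section~\ref{sec:model} and the upper bounds are stated in Section~\ref{sec:results}. Section~\ref{sec:moving} proves the moving-target theorem, and Section~\ref{sec:forget} derives forgetting from it. The matching lower bound is in Section~\ref{sec:lower}. The appendices prove the three learning guarantees.

\section{Problem Formulation}\label{sec:model}
Let $\mathcal X=\{(s,a):s\in\mathcal S,\ a\in\mathcal A(s)\}$ be a finite set of $d$ state--action pairs. The trajectory $X_t=(S_t,A_t)$ starts from any distribution, and $\mathcal F_t$ is the history through $X_t$. Given $\mathcal F_t$, the law of $(R_t,S_{t+1})\in[0,1]\times\mathcal S$ depends only on $X_t$. Its state marginal is $P(\cdot\mid X_t)$.

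For each state, fix a nonempty compact convex set $\mathcal B(s)$ of action distributions. A behavior is \emph{admissible} if, for $t\ge1$, the conditional law of $A_t$ given everything before it lies in $\mathcal B(S_t)$. Singletons give a fixed behavior policy. Lower bounds on the action probabilities cover $\epsilon$-greedy play. One action per state gives an ordinary Markov chain. We assume that for each $b\in\mathcal B=\prod_s\mathcal B(s)$ the kernel
\[
 K_b(x,(s,a))=P(s\mid x)\,b(a\mid s)
\]
is irreducible, with stationary law $\mu_b$. By convexity, the conditional law $p_t$ of $X_{t+1}$ given $\mathcal F_t$ equals $K_b(X_t,\cdot)$ for some history-dependent $b\in\mathcal B$.

With $\tau_z=\inf\{t\ge0:X_t=z\}$, define
\begin{equation}\label{eq:params}
\begin{aligned}
 \mumin&=\min_{b\in\mathcal B}\min_x\mu_b(x),& h(x,z)&=\max_{b\in\mathcal B}\E^b_x\tau_z,\\
 \hh&=1+\max_{x,z}h(x,z),& \kappa(x,z)&=h(x,z)+h(z,x).
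\end{aligned}
\end{equation}
We abbreviate $m=1/\mumin$. Kac's formula gives $m\le\hh$. For a fixed policy, $\hh$ agrees up to constants with one plus the reverse hitting time in \citet{pengq}.

Let $\sim$ be a symmetric reflexive relation on $\mathcal X$, called the \emph{dependency graph}, and put $D=\max_{x\sim y}\kappa(x,y)$. We consider two choices of the set read at time $t$:
\begin{align}
 \mathcal R_t&=\{y:y\sim X_t\},\tag{G}\label{eq:G}\\
 \mathcal R_t&=\{y:y\sim X_t\}\cup\{(S_{t+1},a):a\in\mathcal A(S_{t+1})\}.\tag{S}\label{eq:S}
\end{align}
The coordinates $\theta(x)$ lie in a separable Hilbert space, and $\|\theta\|_\infty=\max_x\|\theta(x)\|$. Fix $\gamma\in(0,1)$. A \emph{local iteration} changes only the current coordinate, according to
\begin{equation}\label{eq:iteration}
\begin{gathered}
 \theta_{t+1}(X_t)=(1-\eta_t)\theta_t(X_t)+\eta_tF_t(\theta_t),\qquad 0<\eta_t\le1,\\
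 \|F_t(\theta)-F_t(\theta')\|\le\gamma\max_{y\in\mathcal R_t}\|\theta(y)-\theta'(y)\|.
\end{gathered}
\end{equation}
TD learning, Q-learning, soft Q-learning, and minimax Q-learning fall under \eqref{eq:S} with $\sim$ the equality relation, so that $D=0$.

The slowest local iteration is the \emph{majorant}. Started at time $u$, it is given by
\begin{equation}\label{eq:U}
 U^u_u=\one,\qquad U^u_{t+1}(X_t)=(1-\eta_t)U^u_t(X_t)+\eta_t\gamma\max_{y\in\mathcal R_t}U^u_t(y).
\end{equation}
Indeed, induction shows that two runs of \eqref{eq:iteration} with the same trajectory, steps, and backups satisfy
\[
 \|\theta_t(x)-\theta'_t(x)\|\le U^u_t(x)\,\|\theta_u-\theta'_u\|_\infty.
\]
Equality holds for the runs of \eqref{eq:U} started at $\one$ and $0$. The norm $\|U^u_t\|_\infty$ is nonincreasing in $t$ and submultiplicative over consecutive intervals.

Throughout, $C$ is a numerical constant that may change between appearances. For a horizon $T\ge1$ and $\delta\in(0,1)$, we write $L=\log(4dT/\delta)$.

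\section{Main Results}\label{sec:results}
All statements in this section hold under every admissible behavior.

\subsection{Forgetting for all local iterations}

\begin{theorem}[Forgetting]\label{thm:forget}
With probability at least $1-\delta$, the following holds. Let $0<\eta\le1$ in case \eqref{eq:G}, or $0<\eta\le1/H$ in case \eqref{eq:S}, and set
\[
 B=\left\lceil\frac{8H}{\eta\mumin}+CL^6\left(\hh+HD+\frac H\mumin\right)\right\rceil.
\]
For every sequence of steps in $[\eta,\min\{2\eta,1\}]$ and all $0\le u\le v\le T$,
\[
 \|U^u_v\|_\infty\le2^{-\lfloor(v-u)/B\rfloor}.
\]
\end{theorem}

The event does not involve the steps or the backups, so these may even depend on the future. Theorem~\ref{thm:lower} shows that each of the three terms of \eqref{eq:Tstar} is needed on every instance.

\begin{example}
Let the trajectory be simple random walk on an $n$-cycle, and take case \eqref{eq:G} with $\eta=1$. Then $m=n$ and $\hh\asymp n^2$. If each vertex reads the two adjacent vertices, then $D=2(n-1)$ and the forgetting time is $\widetilde\Theta(Hn+n^2)$. Counting cover times gives only $O(Hn^2)$. If each vertex also reads an antipodal vertex, then $D\asymp n^2$ and the forgetting time becomes $\widetilde\Theta(Hn^2)$.
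\end{example}

\subsection{Moving targets}
The main input to Theorem~\ref{thm:forget} concerns the trajectory alone. For a sequence $z=(z_u,\ldots,z_{v-1})$ in $\mathcal X$, define its length by
\[
 \Lambda(z)=\sum_{t:\,z_t\ne z_{t+1}}\bigl(m+\kappa(z_t,z_{t+1})\bigr).
\]

\begin{theorem}[Coverage of clairvoyant targets]\label{thm:moving}
Let $0<\alpha\le1$. With probability at least $1-\delta$, simultaneously for all $0\le u<v\le T$ and all sequences $z=(z_u,\ldots,z_{v-1})$,
\begin{equation}\label{eq:moving}
 v-u\le\frac{(1+\alpha)^2}{\mumin}\,\#\{t\in[u,v):X_t=z_t\}+\frac{CL^5}{\alpha^2}\bigl(\hh+\Lambda(z)\bigr).
\end{equation}
\end{theorem}

A target resting at the rarest pair shows that the coefficient $1/\mumin$ cannot be lowered. The theorem also gives a rate for the asynchronous convergence theorem of \citet{bertsekas1983}, which assumes no contraction.

\begin{corollary}[Synchronous rounds]\label{cor:boxes}
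Let $\Omega^0\supseteq\Omega^1\supseteq\cdots$ be nonempty product sets, $\Omega^k=\prod_x\Omega^k(x)$. Suppose $F=(F_x)_x$ maps $\Omega^k$ into $\Omega^{k+1}$ and $F_x$ depends only on the coordinates $y\sim x$. Start in $\Omega^0$ and update $\theta_{t+1}(X_t)=F_{X_t}(\theta_t)$. With probability at least $1-\delta$, we have $\theta_t\in\Omega^k$ whenever
\[
 CL^5\bigl(\hh+k(D+1/\mumin)\bigr)\le t\le T.
\]
\end{corollary}

\subsection{Stochastic approximation and Markov games}

\begin{theorem}[General stochastic approximation]\label{thm:sa}
Run \eqref{eq:iteration} with a constant step $\eta$. Suppose that, for a fixed $\theta^*$, the variables $\xi_t=F_t(\theta^*)-\theta^*(X_t)$ are $\mathcal F_{t+1}$-measurable, with $\E[\xi_t\mid\mathcal F_t]=0$ and $\|\xi_t\|\le\sigma$. With probability at least $1-\delta$, for all $t\le T$,
\[
 \|\theta_t-\theta^*\|_\infty\le H\sigma\sqrt{2\eta L}+\|U^0_t\|_\infty\|\theta_0-\theta^*\|_\infty.
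\]
By Theorem~\ref{thm:forget}, the step $\eta=\min\{1/H,\ \varepsilon^2/(8\sigma^2H^2L)\}$ therefore gives accuracy $\varepsilon$, with probability at least $1-2\delta$, after
\[
 \wtO\left(\frac{\sigma^2H^3}{\mumin\varepsilon^2}+\frac{H^2}{\mumin}+HD+\hh\right)\quad\text{transitions.}
\]
\end{theorem}

Bellman backups admit a smaller statistical term. For each state, let $\val_s:\mathbb R^{\mathcal A(s)}\to\mathbb R$ be monotone, with $\val_s(\lambda q+c\one)=\lambda\val_s(q)+c$ for $\lambda\ge0$ and $c\in\mathbb R$. The main example is the value of a zero-sum matrix game, where $\mathcal A(s)$ consists of the joint actions of two players. Maxima and fixed-policy averages also qualify. Write $\val Q(s)=\val_s(Q(s,\cdot))$, and let $Q^*\in[0,H]^d$ be the fixed point of the contraction
\[
 (\mathcal TQ)(x)=\E[R_t+\gamma\val Q(S_{t+1})\mid X_t=x].
\]
Minimax Q-learning is the recursion
\begin{equation}\label{eq:game}
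 Q_{t+1}(X_t)=(1-\eta_t)Q_t(X_t)+\eta_t\bigl[R_t+\gamma\val Q_t(S_{t+1})\bigr],\qquad Q_0\in[0,H]^d.
\end{equation}

The majorant, in case \eqref{eq:S} with $D=0$, can be computed from the data, and we use it to set the steps. Stage $k=1,2,\ldots$ starts a new majorant, uses the step $4^{-k}/H$, and ends once that majorant has norm at most $2^{-k}$. The table $Q_t$ is never reset. This rule uses no model parameter other than $\gamma$.

\begin{theorem}[Minimax Q-learning]\label{thm:game}
Let $k_t$ be the number of stages completed by time $t$, and put $\ell_t=\log(4d(t+1)^5/\delta)$. With probability at least $1-\delta$,
\[
 \|Q_t-Q^*\|_\infty\le5H\,2^{-k_t}\sqrt{\ell_t}\qquad\text{for all }t\ge1.
\]
On the same event, for every $0<\varepsilon\le H$, the right side is at most $\varepsilon$ whenever
\[
 t\ge C\ell_t^9\left(\frac{H^4}{\mumin\varepsilon^2}+\hh\right).
\]
\end{theorem}

For variance reduction, fix a budget $T$ and $0<\varepsilon\le1$, and put
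\[
 M=\left\lceil\log_2\frac{2H}\varepsilon\right\rceil,\quad \ell=\log\frac{24dMT}\delta,\quad N=\left\lceil\frac{50H^3\ell}{\varepsilon^2}\right\rceil,\quad \eta=\frac1{512H^2\ell}.
\]
Starting from $\bar Q=0$, perform the following steps $M$ times along the trajectory.
\begin{enumerate}
\item Wait until every pair has $N$ new visits. Let $\widehat q(x)$ be the average of $R_t+\gamma\val\bar Q(S_{t+1})$ over the first $N$ of these visits to $x$.
\item Starting from $\bar Q$, run \eqref{eq:iteration} with step $\eta$ and
\[
 F_t(Q)=\widehat q(X_t)+\gamma\bigl[\val Q(S_{t+1})-\val\bar Q(S_{t+1})\bigr]
\]
until a newly started majorant has norm at most $1/8$. Clip the result to $[0,H]^d$ and use it as the next $\bar Q$.
\end{enumerate}

\begin{theorem}[Cubic rate for games]\label{thm:vr}
This procedure stores $O(d)$ numbers. If
\[
 T\ge CM\ell^6\left(\frac{H^3}{\mumin\varepsilon^2}+\hh\right),
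\]
then with probability at least $1-\delta$ it stops within $T$ transitions with $\|\bar Q-Q^*\|_\infty\le\varepsilon$.
\end{theorem}

Theorems~\ref{thm:sa}--\ref{thm:vr} are proved in Appendices~\ref{app:sa}--\ref{app:vr}.

\section{Coverage of Moving Targets}\label{sec:moving}
For a fixed target $z$, the function $h(\cdot,z)$ falls by one per step on average and rises only at visits to $z$. Concentration then gives a lower bound on the number of visits, with an error of order $\hh$ in elapsed time. Repeating this after each move would cost $\hh$ per move. We avoid that cost by building a potential whose large values depend only on a coarse approximation of the target.

For a distribution $p$ and a function $f$ on $\mathcal X$, we write $pf=\sum_yp(y)f(y)$.

\begin{lemma}[Controlled hitting times]\label{lem:hit}
\leavevmode
\begin{enumerate}
\item[(i)] For all $b,x,z$, the row $p=K_b(x,\cdot)$ satisfies $1+p\,h(\cdot,z)\le h(x,z)+m\one_{\{x=z\}}$. For each $z$, a single policy $b_z$ attains $h(\cdot,z)$ and gives equality at every $x\ne z$.
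\item[(ii)] The function $h$ satisfies the triangle inequality. Hence $\kappa$ is a metric and $|h(x,z)-h(x,z')|\le\kappa(z,z')$.
\item[(iii)] If $y$ and $y'$ have the same state, then $h(y,y')\le2m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z$ and write $h_b(x)=\E^b_x\tau_z$. By compactness and continuity, some $b$ maximizes $\sum_xh_b(x)$. At each state $s$, let $b_z(\cdot\mid s)\in\mathcal B(s)$ maximize the mean of $h_b(s,\cdot)$. Then $h_b\le1+K_{b_z}h_b$ off $z$. Iterating gives $h_b\le h_{b_z}$, and maximality forces equality. Thus every $b'$ satisfies
\[
 1+K_{b'}h_{b_z}\le1+K_{b_z}h_{b_z}.
\]
The right side equals $h_{b_z}$ off $z$, and it equals $1/\mu_{b_z}(z)\le m$ at $z$. Iterating again gives $h_{b'}\le h_{b_z}$, which proves (i). The triangle inequality for the chain $K_{b_z}$ gives (ii).

For (iii), fix $b$ and let $s$ be the common state. From $y$, the mean time to return to state $s$ is at most $1/\mu_b(y)$. From $s$, with a freshly drawn action, the mean time to reach $y'$ is at most $1/\mu_b(y')$, since every excursion from $y'$ ends with such a passage.
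\end{proof}

Part (i) also implies that every admissible behavior visits each pair infinitely often. Set
\[
 J=\lceil\log_2(2\hh/m)\rceil,\qquad \nu=J/\alpha,\qquad r_0=0,\qquad r_j=2^jm\quad(1\le j\le J),
\]
and define slopes and levels by
\[
 c_j=1+\frac{J-j}{\nu}\in[1,1+\alpha],\qquad g_j=32\nu r_j\qquad(0\le j\le J).
\]
For a tuple of centers $(z^0,\ldots,z^J)$, put
\[
 \psi_j=c_j\,h(\cdot,z^j)+6(r_0+\cdots+r_j),\qquad G^j=\min_{i\ge j}\psi_i,\qquad G=G^0.
\]
Note that $0\le G\le2\hh\le g_J$, and that $G^j$ depends only on $z^j,\ldots,z^J$.

\begin{lemma}[A multiscale potential]\label{lem:glue}
Suppose $\kappa(z^j,z^0)\le r_j$ for all $j$, and let $p=K_b(x,\cdot)$ with $b\in\mathcal B$.
\begin{enumerate}
\item[(i)] If $x\ne z^0$, then $pG\le G(x)-1$. If $x=z^0$, then $G(x)=0$ and $pG\le(1+\alpha)(m-1)$.
\item[(ii)] $\max\{G,g_j\}=\max\{G^j,g_j\}$ for every $j$.
\end{enumerate}
\end{lemma}

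\begin{proof}
For $j\ge1$, replacing $z^j$ and $z^{j-1}$ by $z^0$ changes $\psi_j-\psi_{j-1}$ by at most $2r_j+2r_{j-1}\le3r_j$. Therefore
\begin{equation}\label{eq:cross}
 3r_j-\frac{h(x,z^0)}\nu\le\psi_j(x)-\psi_{j-1}(x)\le9r_j-\frac{h(x,z^0)}\nu.
\end{equation}
At $x=z^j$ the left side is positive. So for $j\ge1$, the function $\psi_j$ never attains the minimum at its own center. If $x\ne z^0$ and $G(x)=\psi_j(x)$, it follows that $x\ne z^j$, and Lemma~\ref{lem:hit}(i) gives
\[
 pG\le p\psi_j\le G(x)-c_j\le G(x)-1.
\]
At $x=z^0$, use $G\le\psi_0$. This proves (i).

Part (ii) is trivial for $j=0$, so let $j\ge1$. If $h(x,z^0)\ge9\nu r_j$, then \eqref{eq:cross} gives $\psi_j(x)\le\cdots\le\psi_0(x)$, and $G(x)=G^j(x)$. Otherwise
\[
 G(x)\le G^j(x)\le\psi_j(x)\le2(9\nu+1)r_j+12r_j\le g_j.\qedhere
\]
\end{proof}

We next apply a slightly concave function to $G$, so that the gain in Jensen's inequality pays for the variance at every scale. Define $\varphi$ on $[0,g_J]$ by $\varphi(0)=0$ and $\varphi'(g_j)=c_j$, with $\varphi'$ affine between consecutive levels. For $j<J$, let $w_j=g_{j+1}-g_j\le64\nu2^jm$, and let $[\cdot]_j$ be projection onto $[g_j,g_{j+1}]$. Define
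\[
 \Gamma_j=\varphi([G^j]_j)-\varphi(g_j)\in[0,2w_j].
\]

\begin{lemma}[Concavity pays for variance]\label{lem:jensen}
Under the assumption of Lemma~\ref{lem:glue}, $\varphi(G)=\sum_{j<J}\Gamma_j$, and every distribution $p$ satisfies
\[
 \sum_{j<J}\left(p\Gamma_j+\frac{\Var_p\Gamma_j}{8\nu w_j}\right)\le\varphi(pG).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:glue}(ii) gives $[G^j]_j=[G]_j$, and the identity follows by telescoping. On the $j$th interval, $\varphi''=-1/(\nu w_j)$. For $g,\bar g\in[0,g_J]$, Taylor's formula gives
\[
 \varphi(\bar g)+\varphi'(\bar g)(g-\bar g)-\varphi(g)
 =\int_{\min\{g,\bar g\}}^{\max\{g,\bar g\}}|\varphi''(s)|\,|g-s|\,ds
 \ge\sum_{j<J}\frac{([g]_j-[\bar g]_j)^2}{2\nu w_j}.
\]
Take $\bar g=pG$ and average over $g=G(y)$ with $y$ drawn from $p$. The linear term vanishes. Since $\varphi$ is $2$-Lipschitz, $\Var_p\Gamma_j$ is at most four times the $p$-mean of $([G]_j-[\bar g]_j)^2$.
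\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moving}]
The claim is trivial if $T<\hh$. We may therefore assume $T\ge\hh$, which gives $J\le2L$.

\emph{The event.} Fix $j<J$, a tuple $(z^j,\ldots,z^J)$, and an interval $I\subseteq[0,T)$. Put $\lambda=1/(8\nu w_j)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ shows that
\[
 \E\exp\Bigl\{\lambda\sum_{t\in I}\bigl(\Gamma_j(X_{t+1})-p_t\Gamma_j-\lambda\Var_{p_t}\Gamma_j\bigr)\Bigr\}\le1.
\]
Replacing $X_{t+1}$ by $X_t$ changes the sum by at most $2w_j$. Let $L'=1+\log(Jd^{J+1}T^2/\delta)\le CL^2$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:band}
 \sum_{t\in I}\left(\Gamma_j(X_t)-p_t\Gamma_j-\frac{\Var_{p_t}\Gamma_j}{8\nu w_j}\right)\le10\nu w_jL'
\end{equation}
for all $j$, all tuples, and all intervals. The rest of the argument is deterministic.

\emph{Following the target.} Given $z$, set $z^j_u=z_u$. For $t>u$, keep $z^j_t=z^j_{t-1}$ if $\kappa(z^j_{t-1},z_t)\le r_j$, and otherwise set $z^j_t=z_t$. Then $z^0_t=z_t$, and the assumption of Lemma~\ref{lem:glue} holds at every time. Write $G_t$ for the resulting potential.

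The $j$th center moves at most $\Lambda(z)/(2^jm)$ times. For $j\ge1$ this follows from the triangle inequality, and for $j=0$ from the charge $m$ per move. Hence $[u,v)$ splits into at most $1+2\Lambda(z)/(2^jm)$ intervals on which $(z^j_t,\ldots,z^J_t)$ is constant. Sum \eqref{eq:band} over these intervals and over $j$. Lemma~\ref{lem:jensen} and $2^Jm\le4\hh$ give
\[
 \sum_{t=u}^{v-1}\bigl(\varphi(G_t(X_t))-\varphi(p_tG_t)\bigr)
 \le640\nu^2L'\sum_{j<J}\bigl(2^jm+2\Lambda(z)\bigr)
 \le\frac{CL^5}{\alpha^2}\bigl(\hh+\Lambda(z)\bigr).
\]
Recall that $1\le\varphi'\le1+\alpha$. By Lemma~\ref{lem:glue}(i), a summand on the left is at least $1$ if $X_t\ne z_t$, and at least $1-(1+\alpha)^2m$ if $X_t=z_t$. This is \eqref{eq:moving}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boxes}]
Define depths by $n_0=0$ and $n_{t+1}(X_t)=1+\min_{y\sim X_t}n_t(y)$, leaving the other coordinates unchanged. The product structure and locality give $\theta_t(x)\in\Omega^{n_t(x)}(x)$ by induction.

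Starting at $x$ at time $t$, go backward, and move to a minimizing neighbor whenever the current coordinate is updated. This defines a target that meets the trajectory $n_t(x)$ times and has length at most $(m+D)n_t(x)$. Theorem~\ref{thm:moving} gives $t\le CL^5(\hh+(m+D)n_t(x))$ for all $x$ and $t\le T$. Thus every depth is at least $k$ in the stated range.
\end{proof}

\section{Commute Costs and Forgetting}\label{sec:forget}

\subsection{The commute length of one transition}
If $y$ is a sampled successor of $x$, then $h(y,x)$ has mean at most $m$. Theorem~\ref{thm:moving} needs the other direction as well, and the mean of $h(x,y)$ can be much larger. The next result shows that the excess is carried by a bounded potential.

\begin{proposition}[Pointwise Foster inequality]\label{prop:foster}
Fix any $o\in\mathcal X$, and define
\[
 \Psi(x)=h(o,x),\qquad f(x,y)=\bigl(\kappa(x,y)-2[\Psi(y)-\Psi(x)]\bigr)_+.
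\]
Then $f\le4\hh$, and for all $x\in\mathcal X$ and $b\in\mathcal B$,
\[
 \sum_yK_b(x,y)f(x,y)\le51mJ.
\]
\end{proposition}

\begin{proof}
Fix $x$ and $p=K_b(x,\cdot)$, and note that $f(x,x)=0$. For $y\ne x$, write $\kappa_y=\kappa(x,y)$ and
\[
 \Delta_y(w)=h(w,x)+h(x,y)-h(w,y).
\]
The triangle inequality gives $0\le\Delta_y\le\kappa_y$. Also $\Delta_y(x)=0$ and $\Delta_y(y)=\kappa_y$. Call $y$ \emph{exceptional} if $\Delta_y(o)\ge\kappa_y/2$. From the identity
\[
 \kappa_y-2[\Psi(y)-\Psi(x)]=2h(y,x)+2\Delta_y(o)-\kappa_y
\]
we obtain
\begin{equation}\label{eq:fsplit}
 f(x,y)\le2h(y,x)+\kappa_y\one_{\{y\text{ exceptional}\}}\le4\hh.
\end{equation}
We bound the mass of distant exceptional pairs using the sets $\mathcal N_y=\{w:\Delta_y(w)\ge\kappa_y/4\}$.

\emph{Each $\mathcal N_y$ has small mass.} By Lemma~\ref{lem:hit}(i), $h(x,y)=1+p'h(\cdot,y)$ for $p'=K_{b_y}(x,\cdot)$. The laws $p$ and $p'$ have the same state marginal. Parts (ii) and (iii) of that lemma therefore give $h(x,y)\le1+p\,h(\cdot,y)+2m$. Since $p\,h(\cdot,x)\le m-1$, we get $p\Delta_y\le3m$, and hence
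\begin{equation}\label{eq:small}
 p(\mathcal N_y)\le12m/\kappa_y.
\end{equation}

\emph{An exceptional $y$ is often reached inside $\mathcal N_y$.} Run an auxiliary chain from $o$ with kernel $K_{b_x}$. Away from $x$ and $y$, the function $h(\cdot,x)$ has drift exactly $-1$, while $h(\cdot,y)$ has drift at most $-1$. So $\Delta_y$ is a bounded submartingale along this chain until it hits $x$ or $y$. Let $E_y$ be the event that the chain reaches $y$ without visiting the complement of $\mathcal N_y$. Since $x\notin\mathcal N_y$, optional stopping gives
\[
 \Delta_y(o)\le\kappa_y\mathbb P(E_y)+\kappa_y/4.
\]
Thus $\mathbb P(E_y)\ge1/4$ for exceptional $y$.

\emph{Combining the two facts.} For $r>0$, let $\mathcal Y_r$ be the set of exceptional $y$ with $\kappa_y\ge r$. On a given path of the auxiliary chain, consider those $y\in\mathcal Y_r$ for which $E_y$ occurs. If there are any, let $y^*$ be the one with the latest first visit. All of them are visited by that time, so they all lie in $\mathcal N_{y^*}$. By \eqref{eq:small}, every path therefore satisfies
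\[
 \sum_{y\in\mathcal Y_r}p(y)\one_{E_y}\le12m/r.
\]
Taking expectations gives $p(\mathcal Y_r)\le48m/r$. Finally, \eqref{eq:fsplit} yields
\[
 pf(x,\cdot)\le2m+\int_0^{2\hh}p(\mathcal Y_r)\,dr\le3m+48m\log(2\hh/m)\le51mJ.\qedhere
\]
\end{proof}

\subsection{The backward particle}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
If $T<\hh$, then $B>T$ and the claim is trivial. Assume $T\ge\hh$, so that $J\le2L$.

\emph{The event.} Write $f_t=f(X_t,X_{t+1})$. Proposition~\ref{prop:foster} and $e^y\le1+2y$ on $[0,1]$ give
\[
 \E\bigl[e^{(f_t-102mJ)/(4\hh)}\mid\mathcal F_t\bigr]\le1.
\]
By a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:window}
 \sum_{t\in I:\,X_t=x}f_t\le102mJ\,\#\{t\in I:X_t=x\}+8\hh L
\end{equation}
for all $x$ and all intervals $I\subseteq[0,T)$. Intersect this with the event of Theorem~\ref{thm:moving} for $\alpha=1$ and confidence $\delta/2$. Fix a trajectory in the intersection, and fix the steps. By submultiplicativity, it suffices to prove $\|U^u_v\|_\infty\le1/2$ when $v-u=B$.

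\emph{The particle.} Let $Y_t\in\mathcal R_t$ attain the maximum in \eqref{eq:U}. Place a particle at a pair $i$ and process the times $t=v-1,\ldots,u$ in that order. Let $z_t$ be its position just before $t$ is processed. If $z_t\ne X_t$, nothing happens. If $z_t=X_t$, the particle \emph{fires} with probability $\eta_t$. On firing, it dies with probability $1-\gamma$ and otherwise moves to $Y_t$. Unrolling \eqref{eq:U} shows that its survival probability is $U^u_v(i)$.

Expectations below are over the particle's coins only. Let $\zeta\le B$ be the number of times processed, including the time of death. A \emph{sojourn} begins at the start and after each move. The expected numbers of sojourns and of firings are at most $H$. Each meeting with the trajectory causes a firing with probability at least $\eta$, so the expected number of meetings is at most $H/\eta$. Inequality \eqref{eq:moving} applies to every realization of $z=(z_{v-\zeta},\ldots,z_{v-1})$. Therefore
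\begin{equation}\label{eq:life}
 \E\zeta\le4mH/\eta+CL^5\bigl(\hh+\E\Lambda(z)\bigr).
\end{equation}

\emph{Its length.} In case \eqref{eq:G}, $\E\Lambda(z)\le H(m+D)$. In case \eqref{eq:S}, a move at time $t$ satisfies
\[
 m+\kappa(X_t,Y_t)\le9m+3D+f_t+2[\Psi(Y_t)-\Psi(X_t)].
\]
If $Y_t\sim X_t$, this holds because $\kappa(X_t,Y_t)$ and $|\Psi(Y_t)-\Psi(X_t)|$ are both at most $D$. Otherwise $Y_t$ has the same state as $X_{t+1}$. It then follows from the definition of $f$, because $\kappa(X_{t+1},Y_t)\le4m$ and $\Psi(X_{t+1})\le\Psi(Y_t)+2m$. Over successive moves, the terms involving $\Psi$ telescope to at most $2\hh$.

Condition on the start of a sojourn, at a pair $x$. List the visits to $x$ that remain to be processed, in backward order. Let $f_{(k)}$ be the value of $f_t$ at the $k$th of them, or zero if there is no such visit. The sojourn ends at that visit with probability at most $2\eta(1-\eta)^{k-1}$. Summation by parts and \eqref{eq:window} bound its expected contribution by
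\[
 2\eta\sum_{k\ge1}(1-\eta)^{k-1}f_{(k)}
 =2\eta\sum_{n\ge1}\eta(1-\eta)^{n-1}\sum_{k\le n}f_{(k)}
 \le204mJ+16\eta\hh L.
\]
Since $\eta H\le1$ in this case,
\[
 \E\Lambda(z)\le2\hh+H(9m+3D+204mJ+16\eta\hh L)\le CL(\hh+HD+Hm).
\]
In both cases, \eqref{eq:life} now gives $\E\zeta\le B/2$. Survival requires $\zeta=B$, so Markov's inequality gives $U^u_v(i)\le1/2$.
\end{proof}

\section{Lower Bounds and Their Scope}\label{sec:lower}

\subsection{A matching bound on every instance}
For a constant step $\eta$, let $\mathsf T=\inf\{t:\|U^0_t\|_\infty\le1/2\}$. This is exactly the first time at which every local iteration with that step has halved every initial difference.

\begin{theorem}[The forgetting time]\label{thm:lower}
Fix any model as in Section~\ref{sec:model}, any dependency graph, and $H\ge8$. Let $\eta\le1$ in case \eqref{eq:G}, or $\eta\le1/H$ in case \eqref{eq:S}. With $T_\star$ as in \eqref{eq:Tstar},
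\[
 \frac{T_\star}{24}\le\sup\E\,\mathsf T\le CT_\star\log^6(dT_\star),
\]
where the supremum is over starting pairs and admissible behaviors.
\end{theorem}

\begin{proof}
For the upper bound, take $\delta=1/2$ in Theorem~\ref{thm:forget}, and choose $T\le CT_\star\log^6(dT_\star)$ with $T\ge B$. Given the past, each block of $T$ transitions halves the norm with probability at least $1/2$. Hence $\E\,\mathsf T\le2T$.

We give one lower bound for each term. First, a coordinate $z$ keeps the value one until it is updated, so $\mathsf T\ge1+\tau_z$. This gives $\sup\E\,\mathsf T\ge\hh$.

Second, since $X_t\in\mathcal R_t$, a coordinate with $n$ updates has value at least $(1-\eta/H)^n\ge1-n\eta/H$. It therefore needs at least $H/(2\eta)$ visits. Choose $b$ and $x$ with $\mu_b(x)=\mumin$, and start at $x$. Kac's formula gives
\[
 \E\,\mathsf T\ge\left(\frac H{2\eta}-1\right)m\ge\frac{Hm}{4\eta}.
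\]

Third, suppose $D>0$, and choose $x\sim y$ with $\kappa(x,y)=D$. Divide the visits to $\{x,y\}$ into maximal runs of visits to the same pair. Through the end of the $k$th run, both values are at least $\gamma^k$. Indeed, one value is frozen during that run and is at least $\gamma^{k-1}$ by induction, so every backup of the other is at least $\gamma^k$. Consequently, at least $H/2$ runs begin before $\mathsf T$. This requires at least $\lceil H/4-1\rceil\ge H/8$ round trips. Start at $x$, follow $b_y$ until reaching $y$, then follow $b_x$ until reaching $x$, and repeat. Each round trip has mean $D$, so $\E\,\mathsf T\ge HD/8$.

The largest of the three bounds is at least their average, which is at least $T_\star/24$.
\end{proof}

\subsection{What the bounds do and do not imply}
Theorem~\ref{thm:lower} concerns the slowest iteration with the given read sets. A particular backup may forget sooner.

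Some restriction on the step is necessary in case \eqref{eq:S}. Take two states with one action each, a switching probability $q$, the equality relation for $\sim$, and $\eta=1$. After $k$ switches, the unoccupied state has majorant value at least $\gamma^k$. Thus $\E\,\mathsf T\ge H/(2q)$, whereas $T_\star=2H+1+1/q$.

The hitting-time term in the game bounds is necessary for every estimator. Let $z$ attain the maximum defining $\hh$, use the behavior $b_z$, and let $1\le n<(\hh-1)/2$. Some starting pair has $\mathbb P(\tau_z\ge n)>1/2$, since otherwise all mean hitting times of $z$ would be at most $2n$. Changing the reward at $z$ from zero to one raises $Q^*(z)$ by at least one and leaves the first $n$ transitions unchanged on that event. For one of these two rewards, the estimator errs by at least $1/2$ with probability at least $1/4$.

The cubic term of Theorem~\ref{thm:vr} is already the minimax rate for one player with a generative model \citep{azar2013}. \citet{pengtd} shows that the two terms are jointly optimal for policy evaluation on the parameter classes studied there. The quartic term of Theorem~\ref{thm:game} matches the rate of constant-step Q-learning \citep{li2024}. We do not claim that it is optimal among all step-size rules.

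\section{Discussion}
The horizon multiplies the commute time across the dependencies of an iteration, while the largest hitting time is paid once. For one-step reinforcement learning backups, these dependencies are the sampled transitions, and Proposition~\ref{prop:foster} makes their amortized length $\wtO(1/\mumin)$. This explains the additive transients previously found for TD learning and Q-learning without using linearity or the choice of initialization.

Three limitations remain. We have not optimized the logarithmic powers. For adaptive play, $\mumin$ and $\hh$ are worst-case quantities over $\mathcal B$ and can be pessimistic for a particular behavior, although the observable bound in Theorem~\ref{thm:game} involves neither. Finally, in case \eqref{eq:S} with steps larger than $1/H$, the proof gives an extra term $\wtO(\eta H\hh)$. The two-state example shows that this term is needed at $\eta=1$, and we leave the intermediate range open.

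\appendix

\section{Proof of the Stochastic Approximation Theorem}\label{app:sa}
\begin{proof}[Proof of Theorem~\ref{thm:sa}]
Following \citet{tsitsiklis1994}, we subtract the filtered noise. Put $W_0=0$ and
\[
 W_{t+1}(X_t)=(1-\eta)W_t(X_t)+\eta\xi_t.
\]
After $n$ visits to $x$, the value $W(x)$ is a sum of martingale differences on the visit clock of $x$. The weights $\eta(1-\eta)^{n-j}$ are deterministic, and their squares sum to at most $\eta$.

A Hilbert-space martingale started at zero, with increments bounded by constants $a_j$, reaches norm $r$ with probability at most $2\exp(-r^2/(2\sum_ja_j^2))$ \citep[Theorem~3.5]{pinelis1994}. A union bound over $x$ and $n\le T$ gives $\|W_t\|_\infty\le w:=\sigma\sqrt{2\eta L}$ for all $t\le T$, with probability at least $1-\delta$.

On this event, $e_t(x)=\|\theta_t(x)-\theta^*(x)-W_t(x)\|$ satisfies
\begin{equation}\label{eq:forced}
 e_{t+1}(X_t)\le(1-\eta_t)e_t(X_t)+\eta_t\gamma\Bigl(\max_{y\in\mathcal R_t}e_t(y)+w\Bigr),
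\end{equation}
with $\eta_t=\eta$. The constant $\gamma Hw$ solves \eqref{eq:forced} with equality. Induction therefore gives $e_t\le\gamma Hw+U^0_t\|e_0\|_\infty$. Adding $w$ and using $1+\gamma H=H$ completes the proof.
\end{proof}

\section{Minimax Q-Learning with Decreasing Steps}\label{app:game}
We use an explicit envelope, modeled on the quadratic variance certificate of \citet{pengq}. Write
\[
 V^*=\val Q^*,\qquad Z_t=R_t+\gamma V^*(S_{t+1}),\qquad \sigma_*^2(x)=\Var(Z_t\mid X_t=x).
\]
For $0<\beta\le1/H$, put $\phi(z)=z+\beta z(H-z)$ and $q^+=\phi(Q^*)$. On $[0,H]$, the function $\phi$ is increasing, concave, and $2$-Lipschitz. It takes values in $[0,H]$ and satisfies $z\le\phi(z)\le z+\beta H^2/4$.

\begin{lemma}[An explicit envelope]\label{lem:env}
We have
\[
 R_t+\gamma\val q^+(S_{t+1})\le\phi(Z_t),\qquad \E[\phi(Z_t)\mid\mathcal F_t]=q^+(X_t)-\beta\sigma_*^2(X_t).
\]
\end{lemma}

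\begin{proof}
Let $v=V^*(S_{t+1})$. Bound $\phi$ above by its tangent at $v$, which has nonnegative slope. The properties of $\val$ then give $\val q^+(S_{t+1})\le\phi(v)$. Since $Z_t=(1-\gamma)HR_t+\gamma v$, concavity gives
\[
 \phi(Z_t)\ge(1-\gamma)\phi(HR_t)+\gamma\phi(v)\ge R_t+\gamma\phi(v).
\]
The identity holds because $\phi$ is quadratic and $\E[Z_t\mid\mathcal F_t]=Q^*(X_t)$.
\end{proof}

Lower estimates follow by \emph{reflection}. Replace $R_t$ by $1-R_t$, each table $Q$ by $H\one-Q$, and $\val_s$ by $q\mapsto-\val_s(-q)$. This preserves the assumptions, the form of the recursion, and $\sigma_*$.

\begin{lemma}[Error on a window]\label{lem:windowerr}
Suppose each step $\eta_s$ in \eqref{eq:game} is $\mathcal F_s$-measurable. Fix $u<t$ and $\bar\eta,\ell>0$. Outside an event of probability $2d(t+1)e^{-\ell}$, if $\eta_s\le\bar\eta$ for all $s\in[u,t)$, then
\[
 \|Q_t-Q^*\|_\infty\le4\sqrt{\bar\eta\ell H^3}+H\|U^u_t\|_\infty.
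\]
\end{lemma}

\begin{proof}
Take $\beta=4\sqrt{\bar\eta\ell/H}$. If $\beta>1/H$, the bound exceeds $H$ and is trivial, since the iterates stay in $[0,H]^d$. Otherwise put $\xi_s=\phi(Z_s)-q^+(X_s)$. Its conditional mean is $-\beta\sigma_*^2(X_s)$, its conditional variance is at most $4\sigma_*^2(X_s)$, and it lies within $H$ of its mean. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E[e^{\beta\xi_s/4}\mid\mathcal F_s]\le1$.

Let $\eta'_s=\min\{\eta_s,\bar\eta\}$, and define $W_u=0$ and $W_{s+1}(X_s)=(1-\eta'_s)W_s(X_s)+\eta'_s\xi_s$. Fix $x$ and put $\Xi_s=\exp(\beta W_s(x)/(4\bar\eta))$. At a visit to $x$, Jensen's inequality gives
\[
 \E[\Xi_{s+1}\mid\mathcal F_s]\le\Xi_s^{1-\eta'_s}\le\Xi_s+1.
\]
Thus $\Xi_s+t-s$ is a nonnegative supermartingale on $[u,t]$. By its maximal inequality and a union bound,
\[
 W_s(x)\le w:=4\bar\eta\ell/\beta\qquad\text{for all $x$ and }s\in[u,t],
\]
outside an event of probability $d(t+1)e^{-\ell}$.

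Suppose this holds and $\eta'_s=\eta_s$ throughout. Let $e_s=Q_s-q^+-W_s$. Lemma~\ref{lem:env} gives
\[
 R_s+\gamma\val Q_s(S_{s+1})\le q^+(X_s)+\xi_s+\gamma\Bigl(\max_{y\in\mathcal R_s}e_s(y)+w\Bigr).
\]
So $e_s$ satisfies \eqref{eq:forced}, with $e_u\le H$. Hence $e_t\le\gamma Hw+HU^u_t$, and
\[
 Q_t-Q^*\le\beta H^2/4+Hw+HU^u_t=2\sqrt{\bar\eta\ell H^3}+HU^u_t.
\]
Reflection gives the other side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Apply Lemma~\ref{lem:windowerr} for all $0\le u<t$ and $1\le k\le t$, with $\bar\eta=4^{-k}/H$ and $\ell=\ell_t$. The total failure probability is at most
\[
 \sum_{t\ge1}2dt^2(t+1)e^{-\ell_t}\le\delta/2.
\]
The first claim is trivial if $k_t=0$. Otherwise take $k=k_t$, and let $u$ be the start of stage $k$. All steps from $u$ onward are at most $4^{-k}/H$. Also $\|U^u_t\|_\infty\le2^{-k}$, because this norm is nonincreasing. The lemma gives the first claim.

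Next apply Theorem~\ref{thm:forget} with horizon $2^i$ and confidence $\delta2^{-i-2}$, for every $i\ge0$. The total failure probability is again at most $\delta/2$. Given $t$, use the smallest $2^i\ge t$, for which $L\le C\ell_t$. Stage $j$ then ends within
\[
 Cj\ell_t^6\bigl(4^jH^2m+\hh\bigr)
\]
transitions of its start, provided this window lies in $[0,t]$. By induction, $k_t\ge k$ whenever $t\ge Ck^2\ell_t^6(4^kH^2m+\hh)$.

Take $k=\lceil\log_2(5H\sqrt{\ell_t}/\varepsilon)\rceil$. Then $4^k\le100H^2\ell_t/\varepsilon^2$. The condition in the theorem implies $t\ge H/\varepsilon$, so $k\le C\ell_t$. That condition therefore implies $k_t\ge k$, which proves the second claim.
\end{proof}

\section{Variance Reduction}\label{app:vr}
\begin{proof}[Proof of Theorem~\ref{thm:vr}]
Condition on the history at the start of a repetition, and put $\rho=\|\bar Q-Q^*\|_\infty$. For each $x$, the next $N$ outcomes at $x$ are independent and identically distributed. Let $\beta=2\varepsilon/(5H^2)$, and split each target into $Z_t$ and $\gamma(\val\bar Q-V^*)(S_{t+1})$. The first part satisfies
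\[
 \E\bigl[e^{\pm\beta(Z_t-Q^*(x))}\mid X_t=x\bigr]\le e^{\beta^2\sigma_*^2(x)}.
\]
The second lies in $[-\rho,\rho]$. By the Chernoff and Hoeffding bounds, outside an event of probability $4de^{-\ell}$, the vector $\omega=\widehat q-\mathcal T\bar Q$ satisfies
\[
 |\omega|\le\beta\sigma_*^2+c,\qquad c=\frac{\ell}{\beta N}+\rho\sqrt{\frac{2\ell}N}.
\]

Let $\widetilde Q$ be the fixed point of $Q\mapsto\mathcal TQ+\omega$. Lemma~\ref{lem:env} gives $\mathcal Tq^+\le q^+-\beta\sigma_*^2$, and therefore
\[
 \mathcal T(q^++Hc\one)+\omega\le q^++Hc\one.
\]
By monotonicity, $\widetilde Q\le q^++Hc\one$. Together with reflection and the choice of $N$, this yields
\[
 \|\widetilde Q-Q^*\|_\infty\le\beta H^2/4+Hc\le(\varepsilon+\rho)/5.
\]

Now condition on the history at the end of step 1. The continuation is again admissible. The recursion in step 2 satisfies the assumptions of Theorem~\ref{thm:sa}, with $\theta^*=\widetilde Q$ and $\sigma=2\|\widetilde Q-\bar Q\|_\infty$. Outside an event of probability $4dTe^{-\ell}$, if it stops within $T$ transitions, its output $Q$ obeys
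\[
 \|Q-\widetilde Q\|_\infty\le\bigl(2H\sqrt{2\eta\ell}+\tfrac18\bigr)\|\widetilde Q-\bar Q\|_\infty=\tfrac14\|\widetilde Q-\bar Q\|_\infty.
\]
Clipping does not increase the distance to $Q^*$. The new error is therefore at most
\[
 \tfrac54\|\widetilde Q-Q^*\|_\infty+\tfrac14\rho\le\varepsilon/4+\rho/2.
\]
After $M$ repetitions, the error is at most $\varepsilon/2+2^{-M}H\le\varepsilon$. The failure probabilities so far sum to at most $8dMTe^{-\ell}=\delta/3$.

It remains to count transitions. Apply Theorems~\ref{thm:moving} and~\ref{thm:forget} on $[0,T]$, each with confidence $\delta/3$. Both hold for all windows, including those with random endpoints. Constant targets in Theorem~\ref{thm:moving} show that step 1 takes at most $4mN+C\ell^5\hh$ transitions. Theorem~\ref{thm:forget} shows that step 2 takes at most $3B\le C\ell^6(H^3m+\hh)$. Under the stated condition on $T$, all $2M$ of these windows fit successively in $[0,T]$.
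\end{proof}

\end{document}
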